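\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Fset}{\mathcal{F}}
\newcommand{\Eset}{\mathcal{E}}
\newcommand{\Eall}{\mathcal{E}_{\mathrm{all}}}
\newcommand{\Eorth}{\mathcal{E}_{\mathrm{orth}}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\LossTil}{\widetilde{\mathcal{L}}_n}
\newcommand{\eps}{\varepsilon_n}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\trace}{trace}

\title{\bf Projected gradient descent for low-rank estimation:\\
A short proof of linear convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Wainwright showed that projected gradient descent on the
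factor of a low-rank matrix converges geometrically, up to a
statistical tolerance, under local descent, Lipschitz and smoothness
conditions. Their theorem allows the loss to be concave and its
gradient to be nonzero at the target. Much of their proof is a
perturbation analysis of the factorization nearest to the iterate. We
give an elementary proof, about a page long, that needs no such
analysis. When the nearest factorization changes, the distance saved by
the change pays for the error term that it creates. The same argument
shows that the Lipschitz condition is unnecessary, and it removes the
sixth power of the condition number from both the step size and the
rate.
\end{abstract}

\section{Introduction}

Matrix completion, matrix regression, sparse PCA and graph clustering
all ask for an estimate of a large matrix $M^*$ of small rank $r$. When
$M^*$ is positive semidefinite, an inexpensive approach in the spirit of
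Burer and Monteiro~\cite{BM} is to write the estimate as $FF^\top$ and
to apply projected gradient descent to the thin factor $F$. The
resulting problem is nonconvex, and $M^*$ has many factorizations, so
that progress must be measured by the distance to a set.

Chen and Wainwright~\cite{CW} developed a general theory for this
method. Their main result~\cite[Theorem~2]{CW}, which underlies all six
of their corollaries, guarantees linear convergence under local
conditions on the gradient. The difficulty in proving it is that two
successive iterates have different nearest factorizations, say $P$ and
$Q$, and the descent condition carries a penalty proportional to
$\norm{P-Q}^2$. The original proof bounds this penalty by the squared
length of the step. To do so, it derives a formula for the nearest
factorization, proves uniqueness, and then perturbs the matrix square
roots and inverses in the formula. Is it necessary to bound
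$\norm{P-Q}$ at all?

In this paper, we show that it is not. One step of the algorithm
naturally controls $\norm{Y-P}^2$, where $Y$ is the new iterate, whereas
the quantity of interest is the smaller number $\norm{Y-Q}^2$. The
original proof discards the difference. A short matrix identity shows
that this difference is at least a constant multiple of $\norm{P-Q}^2$,
and so it cancels the penalty. The intermediate value theorem then keeps
the iterates in the region where the conditions hold. These two
observations prove the full theorem, with a larger range of step sizes
and one hypothesis fewer. For completeness, we also give a short proof
of the companion sublinear guarantee~\cite[Theorem~1]{CW}.

Let us relate this argument to earlier work. We know of no proof of the
theorem under its stated hypotheses other than the original one. We keep
the starting point of that proof, which is to apply the descent
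condition at the new iterate with the old reference point, and to
transfer it to the old iterate by smoothness. A well-known short proof
of linear convergence is available under the regularity condition of
Cand\`es, Li and Soltanolkotabi~\cite{CLS}; see the survey
\cite[Lemma~2]{CLC}. That condition forces the gradient to vanish at the
target, and hence does not cover the present setting. Bhojanapalli et
al.~\cite{BKS} and, more recently, Cui and Xu~\cite{CX} analyze general
losses without a constraint on the factor. Park et al.~\cite{Park} allow
constraints whose projection is a rescaling, for losses that are
(restricted) strongly convex in the matrix variable.

Our geometric lemma is of a classical type. It is Federer's inequality
for sets of positive reach~\cite[Theorem~4.8]{Fed}, with an explicit
constant for the set of factorizations. The constant for the Stiefel
manifold appears in Balashov and Tremba~\cite[Proposition~3]{BT}, and
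Alimisis and Vandereycken~\cite[Proposition~4]{AV} prove a related
quadratic growth bound for the Procrustes problem in geodesic distance.
Barber and Ha~\cite{BH} use curvature inequalities of this kind for a
nonconvex constraint set, whereas here the curved set is the target.
Our contribution is the use of the inequality to cancel the penalty. We
prove the lemma from scratch, and our proofs invoke none of the results
just cited.

\paragraph{Notation:} We write $\ip{A}{B}=\trace(A^\top B)$, and
$\norm{A}$ always denotes the Frobenius norm. The $j$-th column of $A$
is $A_{\cdot j}$, and $\Pi_{\Fset}$ is the Euclidean projection onto a
closed convex set $\Fset$.

\section{Background}

This section describes the algorithm and the error measure, followed by
a small example.

\subsection{The factorized problem}

Let $M^*\in\real^{d\times d}$ be positive semidefinite of rank $r$, with
nonzero eigenvalues $\sigma_1^2\ge\dots\ge\sigma_r^2$. Every
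$P\in\real^{d\times r}$ with $PP^\top=M^*$ then has singular values
$\sigma_1\ge\dots\ge\sigma_r>0$, and we set $\kappa=\sigma_1/\sigma_r$.
Given a differentiable loss $\LossTil(F)=\mathcal{L}_n(FF^\top)$ with
gradient $G=\nabla\LossTil$, and a closed convex set
$\Fset\subseteq\real^{d\times r}$, we study the iteration
\begin{align}
\label{EqnPGD}
F^{t+1}=\Pi_{\Fset}\big(F^t-\eta^t\,G(F^t)\big),\qquad t=0,1,2,\ldots.
\end{align}

There are two natural classes of target factors, namely
\begin{align*}
\Eall=\{P\in\real^{d\times r}\mid PP^\top=M^*\}
\qquad\text{and}\qquad
\Eorth=\{P\in\Eall\mid P^\top P\text{ is diagonal}\}.
\end{align*}
They coincide when $\kappa=1$. The definition displayed in~\cite{CW} is
$\Eorth$, while the proofs there allow arbitrary rotations of a factor,
which corresponds to $\Eall$. We cover both readings: throughout,
$\Eset$ is either one of these two compact sets. We define
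\begin{align*}
\dist(F)=\min_{P\in\Eset}\norm{F-P}
\qquad\text{and}\qquad
\Ball(\rho)=\{F\in\real^{d\times r}\mid\dist(F)\le\rho\},
\end{align*}
and call any minimizer a \emph{nearest factor} of $F$. We never need it
to be unique.

\subsection{An illustrative example}
\label{SecExample}

Consider rank-one PCA, with $M^*=uu^\top$ for a unit vector $u$, the
concave loss $\LossTil(F)=-\frac12(u^\top F)^2$, and $\Fset$ the unit
ball. If $F\in\Fset$ and $\norm{F-u}\le\rho<1$, then $c=u^\top F$
satisfies $c\ge1-\rho$ and $\norm{F-u}^2\le2(1-c)$, whence
\begin{align*}
\ip{G(F)}{F-u}=c(1-c)\ge\tfrac{1-\rho}{2}\,\norm{F-u}^2.
\end{align*}
The negative gradient is therefore correlated with the direction to $u$.
However, $G(u)=-u$ is not zero, and only the projection makes $u$ a
fixed point. Arguments that bound $\norm{G(F)}$ by a multiple of
$\dist(F)$ do not apply to problems of this kind.

\section{Main results}

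We recall the conditions of Chen and Wainwright in
Section~\ref{SecConditions}, and then state the sublinear and linear
guarantees. The two theorems are numbered as in~\cite{CW}.

\subsection{Conditions on the loss and the constraint set}
\label{SecConditions}

Fix a radius $\rho>0$, parameters $\alpha,\beta,L>0$ and a statistical
tolerance $\eps\ge0$.

\begin{dfn}[Faithfulness]
The set $\Fset$ is \emph{$M^*$-faithful} if it contains all nearest
factors of every $F\in\Fset\cap\Ball(\rho)$.
\end{dfn}

\begin{dfn}[Local descent]
Every $F\in\Fset\cap\Ball(\rho)$ has a nearest factor $Q$ such that
\begin{align}
\label{EqnDescent}
\ip{G(F)}{F-P}\ge\alpha\dist^2(F)-\frac{\beta^2}{\alpha}\norm{P-Q}^2
-\alpha\eps^2\qquad\text{for all }P\in\Eset.
\end{align}
\end{dfn}

\begin{dfn}[Local Lipschitz]
Every $F\in\Fset\cap\Ball(\rho)$ satisfies $\norm{G(F)}\le L\sigma_1$.
\end{dfn}

\begin{dfn}[Local smoothness]
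For all $F,F'\in\Fset\cap\Ball(\rho)$ and $P\in\Eset$,
\begin{align}
\label{EqnSmooth}
\big|\ip{G(F)-G(F')}{F-P}\big|\le
\big(\beta\norm{F-F'}+\alpha\eps\big)\norm{F-P}.
\end{align}
\end{dfn}

\subsection{Sublinear convergence with decreasing step sizes}

The first result is~\cite[Theorem~1]{CW}, with $\eps^2$ in place of
$4\eps^2$. It plays no part in the proof of linear convergence.

\begin{thm}
\label{ThmSublinear}
Let $\tau\in(0,\frac12)$, $\rho=(1-\tau)\sigma_r$, $0<\alpha\le L$ and
$\eps\le\rho/2$. Suppose that $\Fset$ is $M^*$-faithful and that the
local descent and Lipschitz conditions hold. Then for any
$F^0\in\Fset\cap\Ball(\rho)$, the iterates~\eqref{EqnPGD} with step
sizes $\eta^t=\frac{1}{\alpha(t+20\kappa^2L^2/\alpha^2)}$ satisfy
\begin{align*}
\dist^2(F^t)\le\frac{20L^2\sigma_1^2}{t\alpha^2}+\eps^2
\qquad\text{for all }t\ge1.
\end{align*}
\end{thm}
\noindent The proof is given in Section~\ref{SecProofSublinear}.

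\subsection{Linear convergence with a constant step size}

We now come to the main theorem, which we state in a strengthened form.

\begin{thm}
\label{ThmLinear}
Let $\tau\in(0,1)$, $\rho=(1-\tau^2)\sigma_r$, $0<\alpha\le\beta$ and
$\eps\le\rho/2$. Suppose that $\Fset$ is $M^*$-faithful and that the
local descent and smoothness conditions hold. Then for any $F^0\in\Fset$
with $\dist(F^0)<\rho$ and any constant step size
\begin{align}
\label{EqnStep}
0<\eta\le\frac{\tau^2\alpha}{4\beta^2},
\end{align}
the iterates~\eqref{EqnPGD} satisfy
\begin{align*}
\dist^2(F^t)\le(1-\alpha\eta)^t\dist^2(F^0)+4\eps^2
\qquad\text{for all }t\ge0.
\end{align*}
\end{thm}
\noindent The proof is given in Section~\ref{SecProofLinear}. The
original statement is the following special case.

\begin{cor}[{\cite[Theorem~2]{CW}}]
\label{CorCW}
Let $\tau\in(0,1)$, $\rho=(1-\tau^2)\sigma_r$, $0<\alpha\le\beta=L$ and
$\eps\le\frac{1-\tau}{4}\sigma_r$. Suppose that $\Fset$ is
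$M^*$-faithful and that the local descent, Lipschitz and smoothness
conditions hold. Set $c_\tau=\tau^2/4$. Then for any
$F^0\in\Fset\cap\Ball((1-\tau)\sigma_r)$, the iterates~\eqref{EqnPGD}
with step size $\eta=c_\tau\frac{\alpha}{\kappa^6\beta^2}$ satisfy
\begin{align*}
\dist^2(F^t)\le\Big(1-c_\tau\frac{\alpha^2}{\kappa^6\beta^2}\Big)^t
\dist^2(F^0)+16\eps^2\qquad\text{for all }t\ge1.
\end{align*}
\end{cor}
\noindent Indeed, Theorem~\ref{ThmLinear} applies because
$(1-\tau)\sigma_r<\rho$ and $\kappa\ge1$.

Chen and Wainwright also prove a version of their theorem under a
relaxed Lipschitz condition, which they need for sparse PCA and
clustering. Theorem~\ref{ThmLinear} contains that version as well, since
it assumes no Lipschitz condition. They also ask whether the dependence
on $\kappa$ and $\tau$ can be improved. With the largest step size
in~\eqref{EqnStep}, the contraction factor is
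$1-\tau^2\alpha^2/(4\beta^2)$, so that $\kappa$ can enter only through
the ratio $\beta/\alpha$. For instance, their parameters for matrix
regression have $\beta/\alpha$ of order $\kappa^2$ when the restricted
isometry constant is fixed. Taking those parameters as given, the number
of iterations needed to halve the optimization error bound drops from
order $\kappa^{10}$ to order $\kappa^4$.

\section{Proofs of the theorems}

We use two standard properties of the projection $Y=\Pi_{\Fset}(Z)$: it
is a non-expansive function of $Z$, and $\ip{Z-Y}{Y-P}\ge0$ for all
$P\in\Fset$.

\subsection{Proof of Theorem~\ref{ThmSublinear}}
\label{SecProofSublinear}

We follow the usual induction for step sizes of order $1/t$ (e.g.,
\cite[Section~2.1]{NJLS}). Set $\gamma=20\kappa^2L^2/\alpha^2\ge20$ and
$A=\gamma(\rho^2-\eps^2)$. Since
$\frac{3}{16}\sigma_r^2\le\rho^2-\eps^2\le\sigma_r^2$, we have
$L^2\sigma_1^2/\alpha^2\le A\le20L^2\sigma_1^2/\alpha^2$. It therefore
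suffices to show that
\begin{align}
\label{EqnInduct}
\dist^2(F^t)\le\eps^2+\frac{A}{t+\gamma}\qquad\text{for all }t\ge0.
\end{align}
At $t=0$ the right-hand side equals $\rho^2$, so the bound holds. If it
holds at time $t$, then $F^t\in\Fset\cap\Ball(\rho)$. Let $Q$ be the
nearest factor of $F^t$ supplied by the descent condition, which lies in
$\Fset$ by faithfulness, and let $h=\alpha\eta^t=1/(t+\gamma)$.
Non-expansiveness, inequality~\eqref{EqnDescent} with $P=Q$, and the
Lipschitz condition give
\begin{align*}
\dist^2(F^{t+1})\le\norm{F^t-\eta^tG(F^t)-Q}^2
\le(1-2h)\dist^2(F^t)+2h\eps^2+h^2A
\le\eps^2+Ah(1-h).
\end{align*}
As $h(1-h)\le h/(1+h)=1/(t+1+\gamma)$, the bound~\eqref{EqnInduct} holds
at time $t+1$. \qed

\subsection{Proof of Theorem~\ref{ThmLinear}}
\label{SecProofLinear}

The only fact that we need about $\Eset$ measures how much is saved by
switching to a nearest factor.

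\begin{lem}
\label{LemGrowth}
If $Q$ is a nearest factor of $Y\in\real^{d\times r}$, then
\begin{align*}
\norm{Y-P}^2\ge\dist^2(Y)+\Big(1-\frac{\dist(Y)}{\sigma_r}\Big)
\norm{P-Q}^2\qquad\text{for all }P\in\Eset.
\end{align*}
\end{lem}
\noindent We prove the lemma in Section~\ref{SecProofLemma}.

\paragraph{A step that stays in the ball contracts:}
Let $X\in\Fset\cap\Ball(\rho)$ and $Y=\Pi_{\Fset}(X-\eta G(X))$, where
$\eta$ is any step size satisfying~\eqref{EqnStep}. We claim that if
$Y\in\Ball(\rho)$, then
\begin{align}
\label{EqnOneStep}
\big(1+\tfrac32\alpha\eta\big)\big(\dist^2(Y)-4\eps^2\big)
\le\dist^2(X)-4\eps^2.
\end{align}
Let $P$ be a nearest factor of $X$, so that $P\in\Fset$ by faithfulness,
and let $Q$ be the nearest factor of $Y$ supplied by the descent
condition. Write $s=\norm{X-Y}$, $D=\norm{Y-P}$ and $a=\alpha\eta$, and
note that $a\le\eta\beta^2/\alpha\le\tau^2/4\le1/4$. Then
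\begin{align*}
\dist^2(X)
&=D^2+s^2+2\ip{X-Y}{Y-P}\\
&\overset{(i)}{\ge}D^2+s^2+2\eta\ip{G(X)}{Y-P}\\
&\overset{(ii)}{\ge}D^2+s^2-2\eta\beta sD-2a\eps D
+2a\dist^2(Y)-\tfrac{\tau^2}{2}\norm{P-Q}^2-2a\eps^2\\
&\overset{(iii)}{\ge}\big(1-\tfrac a2\big)D^2
-\tfrac{\tau^2}{2}\norm{P-Q}^2+2a\dist^2(Y)-6a\eps^2\\
&\overset{(iv)}{\ge}\big(1+\tfrac{3a}{2}\big)\dist^2(Y)-6a\eps^2,
\end{align*}
which rearranges to~\eqref{EqnOneStep}. Step (i) is the projection
inequality. Step (ii) replaces $G(X)$ by $G(Y)$
using~\eqref{EqnSmooth}, and then applies~\eqref{EqnDescent} at $Y$.
Step (iii) uses
\begin{align*}
2\eta\beta sD\le s^2+\eta^2\beta^2D^2\le s^2+\tfrac a4D^2
\qquad\text{and}\qquad
2\eps D\le\tfrac14D^2+4\eps^2.
\end{align*}
Step (iv) is the cancellation: since $\dist(Y)\le(1-\tau^2)\sigma_r$,
Lemma~\ref{LemGrowth} gives $D^2\ge\dist^2(Y)+\tau^2\norm{P-Q}^2$, and
the coefficient $1-\frac a2$ is at least $\frac12$.

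\paragraph{Every step stays in the ball:}
Let $X\in\Fset$ satisfy $\dist(X)<\rho$. The path
$Y_h=\Pi_{\Fset}(X-hG(X))$, $h\in[0,\eta]$, is continuous and starts at
$X$. If $\dist(Y_\eta)\ge\rho$, then $\dist(Y_h)=\rho$ for some
$h\in(0,\eta]$. Since $\rho^2\ge4\eps^2$, the bound~\eqref{EqnOneStep}
with step size $h$ would give $\rho^2-4\eps^2\le\dist^2(X)-4\eps^2$, a
contradiction. Hence $\dist(Y_\eta)<\rho$.

\paragraph{Completing the proof:}
By induction, $\dist(F^t)<\rho$ for all $t$, so
that~\eqref{EqnOneStep} applies to every step. Consequently,
\begin{align*}
\dist^2(F^t)-4\eps^2\le\big(1+\tfrac{3a}{2}\big)^{-t}\dist^2(F^0)
\le(1-a)^t\dist^2(F^0),
\end{align*}
where the last inequality holds because $(1-a)(1+\frac{3a}2)\ge1$ for
$0\le a\le\frac13$. \qed

\subsubsection{Proof of Lemma~\ref{LemGrowth}}
\label{SecProofLemma}

Expanding $\norm{(Y-Q)-(P-Q)}^2$ shows that the claim is equivalent to
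\begin{align}
\label{EqnReach}
2\ip{Y-Q}{P-Q}\le\norm{Y-Q}\,\norm{P-Q}^2/\sigma_r.
\end{align}
Since $PP^\top=QQ^\top$, we have $P=QR$ for an orthogonal matrix $R$.
With the skew-symmetric matrix $K=R-R^\top$, we have the identity
\begin{align*}
2(P-Q)=QK+(P-Q)(I-R^\top).
\end{align*}
Suppose that the curve $z\mapsto Qe^{zK}$, $z\in\real$, lies in $\Eset$,
as it always does when $\Eset=\Eall$. Its squared distance from $Y$ is
smallest at $z=0$, and differentiating gives $\ip{Y-Q}{QK}=0$. Therefore
\begin{align*}
2\ip{Y-Q}{P-Q}\le\norm{Y-Q}\,\norm{P-Q}\,\norm{I-R},
\end{align*}
and~\eqref{EqnReach} follows from
$\norm{P-Q}=\norm{Q(I-R)}\ge\sigma_r\norm{I-R}$.

It remains to treat $\Eset=\Eorth$. If $P^\top P=Q^\top Q$, then $R$,
and hence $e^{zK}$, commutes with the diagonal matrix $Q^\top Q$. The
curve then lies in $\Eorth$, and the argument above applies. Otherwise,
the diagonals of $P^\top P$ and $Q^\top Q$ are different orderings of
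$\sigma_1^2,\ldots,\sigma_r^2$, so they differ in at least two positions
$j$. As $M^*P=P(P^\top P)$ and $M^*Q=Q(Q^\top Q)$, the columns
$P_{\cdot j}$ and $Q_{\cdot j}$ at such a position are eigenvectors of
$M^*$ with different eigenvalues. They are thus orthogonal, and each has
length at least $\sigma_r$. It follows that $\norm{P-Q}\ge2\sigma_r$, in
which case~\eqref{EqnReach} holds by the Cauchy--Schwarz inequality.
\qed

\section{Discussion}

We have derived the linear convergence theorem of Chen and Wainwright
from one geometric inequality, one chain of estimates and a continuity
argument. The low-rank structure enters only through
Lemma~\ref{LemGrowth}. Its constant cannot be improved, since equality
holds when $d=r=1$, $P=-Q$ and $Y$ lies between $0$ and $Q$. The proof
never uses the fact that $G$ is a gradient, and it applies unchanged to
any closed target set that satisfies the lemma. We have not revisited
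the verification of the conditions for particular statistical models,
and we do not claim that the dependence on $\beta/\alpha$ is optimal for
those models.

\end{document}
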